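# Omnichannel Assortment Optimization with Configurable Products: An Approximation Scheme for Any Number of Features Trees

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer sells configurable products online and in a physical store. A product takes one option from each of $K$ feature classes, and the options of each class form a features tree. Revenues and mean utilities are additive over the options of a product. Customers in both channels follow the multinomial logit model, and displaying a feature changes online preferences for every product that has it. The retailer chooses an in-store assortment of any size to maximize total expected revenue. **Academic/Practical Relevance:** The model contains the features tree model of Lo and Topaloglu and the multiattribute model of Dzyabura and Jagabathula. For the latter, the known two-channel approximation scheme requires classes of fixed size and searches only over Cartesian products of options. **Methodology:** We write offline revenue as a gain from high-revenue products minus a loss from products that are stocked only to display features. For each fixed accuracy, we control both terms with a constant number of statistics. **Results:** We give a deterministic polynomial-time approximation scheme over all assortments, for any number and size of classes. Its runtime is polynomial in the description of the features, even when the catalog is exponentially large. Unless P = NP, there is no fully polynomial scheme, even with three classes. With a limit on the number of displayed products, no constant guarantee above 5/6 is possible in our model unless P = NP. **Managerial Implications:** Stocking every combination of the displayed options can forfeit almost all revenue. It is nearly optimal to stock the combinations above a threshold on rounded revenue, together with at most one extra product per option.

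**Key words:** assortment optimization; omnichannel retailing; configurable products; approximation schemes

## 1. Introduction

A sofa is specified by its frame, fabric, filling and legs. A customer who tries one sofa in a store learns about every sofa with the same frame or the same fabric. The in-store assortment therefore has two jobs. It is the menu for customers who buy on the spot, and it informs customers who later buy online.

Two models describe this trade-off. Dzyabura and Jagabathula (2018) build products from several feature classes and let features be shared across all combinations. Lo and Topaloglu (2022) list the products as the leaves of one features tree. The second model has a fully polynomial-time approximation scheme (FPTAS) when both kinds of customers are present. The first has no comparable result, for a reason that Lo and Topaloglu point out. Many assortments display the same features while earning different offline revenues, so choosing the features does not settle what to stock. We resolve the approximability of this problem, in a model that contains both.

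### 1.1. Our Contributions

Our products take one leaf from each of $K$ features trees, with additive revenues and mean utilities. The input describes the trees rather than the products, and there is no limit on the size of the assortment.

Our main result, Theorem 1, is a polynomial-time approximation scheme (PTAS) that competes with every subset of the catalog. It approximates the whole trade-off curve between the two channels. For every assortment, it lists one that earns a $1-\epsilon$ fraction as much in each channel. The runtime is $|I|^{\exp(\mathrm{poly}(1/\epsilon))}$, where $|I|$ is the input length. Because of this exponent, the result is a statement about complexity and not yet a practical method.

There are two obstacles. First, the products worth selling offline may carry an exponentially small share of the catalog's preference weight. We must control a tail probability with relative error while choosing the distribution that generates it. Second, every displayed option has to be placed in an actual product, and these products can divert offline demand. Minimizing the diversion is a packing problem with multiplicative costs, and its items are themselves decisions.

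We also identify limits. Theorem 2 shows that, unless P = NP, three classes already rule out an FPTAS, and that a limit on the assortment size rules out any constant guarantee above 5/6. Proposition 2 shows that the best Cartesian product of options can earn a vanishing fraction of the optimum. Finally, Theorem 3 extends the PTAS to a features tree whose leaves are separate configurable product families.

### 1.2. Literature Review

Dzyabura and Jagabathula (2018) introduced the multiattribute problem and gave an FPTAS for online customers alone. With both customer types, their FPTAS takes the class sizes as fixed and optimizes over assortments that contain every combination of the displayed options; see the discussion in Lo and Topaloglu (2022). Optimizing each channel separately and keeping the better assortment secures half of the unrestricted optimum. We know of no earlier guarantee beyond that. For $K=1$, the FPTAS of Lo and Topaloglu is stronger than our PTAS.

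Our use of a revenue threshold goes back to Talluri and van Ryzin (2004). El Housni et al. (2024) study covering constraints under the multinomial logit model (MNL), and Bowers et al. (2025) give a PTAS under independent utilities. Both take an explicit list of products as input.

Several of our tools are standard. Trimming a dynamic program to approximate a Pareto set follows Woeginger (2000) and Papadimitriou and Yannakakis (2000). Exponential tilting is Cramér's method (Dembo and Zeitouni 1998). Li and Yuan (2013) and Daskalakis et al. (2014) optimize over sums of independent variables by separating large and small terms, but with additive error in probability. Our packing step is related to scheduling with bag constraints (Das and Wiese 2017, Grage et al. 2019). Discarding an intermediate range of sizes is a common device in scheduling, and our cutoff between large and small coordinates resembles the critical index of Servedio (2007). Our reductions are in the spirit of Burkard et al. (1996), who study three-dimensional assignment with multiplicative costs.

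### 1.3. Organization

Section 2 gives the model, and Section 3 develops the PTAS. Section 4 states the negative results, whose proofs are in Appendix A. Section 5 treats product families, and Section 6 concludes.

## 2. The Model

Class $k\in\{1,\dots,K\}$ has a rooted features tree with leaf set $N_k$. We call the leaves *options*, and we let $n=\sum_k|N_k|$. Option $i$ has a revenue $\pi_i\ge0$, an initial online weight $w_i>0$ and an offline weight $v_i>0$. Each vertex $a$, including each leaf, has a multiplier $\delta_a>0$. We may take the trees to be binary by inserting vertices with multiplier 1. The no-purchase weights are $w_0,v_0>0$, and a fraction $q\in[0,1]$ of the customers buy online. All data are rational.

A *product* is a tuple $x\in N_1\times\dots\times N_K$, with
$$\pi(x)=\sum_k\pi_{x_k},\qquad v(x)=\prod_k v_{x_k}.$$
An *assortment* $S$ is any set of products. We write $v(S)=\sum_{x\in S}v(x)$, and we let $F(S)$ be the set of options that appear in $S$. For a set $F$ of options, $B(F)$ is the set of all products whose options lie in $F$.

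A vertex is *displayed* by $F$ if its subtree contains an option of $F$. The updated weight $w_i(F)$ is $w_i$ times the multipliers of the displayed vertices on the path from $i$ to its root, endpoints included. Online customers choose from the full catalog. Summing over all products, let
$$W(F)=\sum_x\prod_k w_{x_k}(F),\qquad R(F)=\sum_x\pi(x)\prod_k w_{x_k}(F).$$
The expected revenues in the two channels are
$$\Pi^{ON}(S)=\frac{R(F(S))}{w_0+W(F(S))},\qquad \Pi^{PHY}(S)=\frac{\sum_{x\in S}\pi(x)v(x)}{v_0+v(S)}.$$
We maximize $\Pi(S)=q\,\Pi^{ON}(S)+(1-q)\,\Pi^{PHY}(S)$.

The case $K=1$ is the model of Lo and Topaloglu. We call a class *flat* if all its non-leaf multipliers equal 1. The multiattribute model of Dzyabura and Jagabathula has flat classes.

An assortment can be exponentially large, so we need a way to describe our output. An assortment is in *compact form* if it is given as
$$C\cup\{x\in B(F(C)):p(x)\ge t\}.\tag{1}$$
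Here $C$ is a list of at most $n$ products and $p(x)=\sum_kp_{x_k}$. The numbers $p_i$ and $t$ are nonnegative multiples of a unit $h$, and $t/h$ is polynomially bounded.

Both revenues of (1) can be computed exactly in polynomial time. For the online channel, let $W_k=\sum_{i\in N_k}w_i(F)$ and $R_k=\sum_{i\in N_k}\pi_iw_i(F)$. Combining these pairs across the classes by the rule
$$(W,R)\otimes(W',R')=(WW',\,RW'+WR')\tag{2}$$
gives $(W(F),R(F))$. For the offline channel, we go through the classes while storing total weight and total weighted revenue for each value of $\min\{p(x),t\}$. We then add the distinct members of $C$ that lie below the threshold.

## 3. General Setting

Fix $\epsilon\le1/50$ with $1/\epsilon$ an integer, and set
$$\xi=\epsilon^3/10,\qquad g=1-20\epsilon,\qquad g'=1-26\epsilon.$$
In this section, *constant* means at most $\exp(\mathrm{poly}(1/\epsilon))$, and *polynomial* allows a constant exponent. Two nonnegative numbers are *$\xi$-close* if each is at most $e^{\xi}$ times the other. Vectors are compared coordinate by coordinate.

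### 3.1. Gains and Losses

We guess a target $\gamma>0$ for the offline revenue and a scale $\eta\in\{\epsilon^2,\epsilon^3,\dots,\epsilon^{1+1/\epsilon}\}$. Let $h=\epsilon\eta/n$. The *rounded revenue* $p_i\le\pi_i/\gamma$ is defined as follows.

- If $\pi_i/\gamma>\eta$, we round it down to a multiple of $\epsilon\eta$.
- If $\epsilon\eta<\pi_i/\gamma\le\eta$, we set $p_i=0$.
- If $\pi_i/\gamma\le\epsilon\eta$, we round it down to a multiple of $h$.

Options of the first kind are *large* and have $p_i\ge\eta$. All others are *small* and have $p_i\le\epsilon\eta$.

For a threshold $t$, define the *gain* of an option set $F$ and the *loss* of a list $C$ by
$$U_t(F)=\sum_{x\in B(F)}v(x)(p(x)-t)^+,\qquad L_t(C)=\sum_{x\in C}v(x)(t-p(x))^+.$$
Sums over lists count repetitions.

**Lemma 1.** *Suppose $\Pi^{PHY}(S)\ge\gamma$, and let $V=v_0+v(S)$. For some choice of $\eta$,*
$$U_g(F(S))-L_g(S)\ge gv_0+17\epsilon V.$$

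*Proof.* Let $N=\sum_{x\in S}v(x)\pi(x)/\gamma$, so $N\ge V$. The $1/\epsilon$ intervals $(\epsilon\eta,\eta]$ are disjoint. For one of them, the options that are set to zero contribute at most $\epsilon N$ to $N$. Rounding the large options costs at most another $\epsilon N$. The remaining rounding costs at most $Kh\le\epsilon$ per product. Hence $\sum_{x\in S}v(x)p(x)\ge(1-3\epsilon)V$. Since $S\subseteq B(F(S))$,
$$U_g(F(S))-L_g(S)\ge\sum_{x\in S}v(x)(p(x)-g)\ge(1-3\epsilon)V-g(V-v_0).\qquad\square$$

The core of the scheme is the following proposition. We prove it in Subsections 3.2 to 3.4.

**Proposition 1.** *Given $\gamma$ and $\eta$, we can compute in polynomial time a collection of lists, each with at most $n$ products, with the following property. For every nonempty assortment $S$, with $F=F(S)$, some list $C'$ in the collection, with $F'=F(C')$, satisfies:*

*(a) $(W(F'),R(F'))$ is $\xi$-close to $(W(F),R(F))$;*

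*(b) $U_{g'}(F')\ge(1-4\epsilon)U_g(F)$;*

*(c) $L_{g'}(C')\le L_g(S)+10\epsilon\,v(S)$.*

### 3.2. Approximating the Gain

Let $F$ contain an option of every class. Write $Z(x)$ for the total rounded revenue of the large options of $x$, and let $\mathcal Y=\{0,\epsilon\eta,\dots,g-\epsilon\eta\}$. Summing over $x\in B(F)$, define
$$D_y=\sum_{Z(x)=y}v(x)\quad(y\in\mathcal Y),\qquad D_\infty=\sum_{Z(x)\ge g}v(x),\qquad D_+=\sum_xv(x)(Z(x)-g)^+.$$

To describe the small options, let $X_1,\dots,X_K$ be independent. The variable $X_k$ is the rounded revenue of a small option of $F\cap N_k$, drawn with probability proportional to $v_i$. If there is no such option, $X_k=0$. Let $Y=\sum_kX_k$, and for $z\ge1$ let
$$M(z)=\mathbb E\,z^{Y/h},\qquad \mu(z)=\mathbb E[Yz^{Y/h}]/M(z).$$
Thus $\mu(z)$ is the mean of $Y$ under the *tilted* law, which has density $z^{Y/h}/M(z)$. The $X_k$ remain independent under this law and lie in $[0,\epsilon\eta]$. Therefore
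$$\mathrm{Var}_z(Y)\le\epsilon\eta\,\mu(z)\le\epsilon^2\mu(z)/4.\tag{3}$$

Let $\omega$ be the ratio of the largest to the smallest offline option weight. We use tilts from the polynomial-size set
$$\mathcal Z=\{(1+h)^\ell:\ell=0,1,\dots,\lceil(2/h)\ln(n\omega/\epsilon)\rceil\}.$$
Given tilts $(z_y)_{y\in\mathcal Y}$, the *gain signature* of $F$ consists of $D_\infty$, $D_+$, $\mu(1)$, and the triples $(D_y,M(z_y),\mu(z_y))$ for $y\in\mathcal Y$. Its dimension is constant.

**Lemma 2.** *For every $F$ there are tilts $z_y\in\mathcal Z$ such that $U_{g'}(F')\ge(1-4\epsilon)U_g(F)$ whenever the gain signatures of $F'$ and $F$ are $\xi$-close.*

*Proof.* Primes refer to $F'$. Draw $x\in B(F)$ with probability proportional to $v(x)$, independently of the $X_k$. In each class where $x_k$ is small, replace $p_{x_k}$ by $X_k$. The resulting total $P$ has the same law as $p(x)$. In each class where $x_k$ is large, $X_k\le\epsilon p_{x_k}$. Hence
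$$P\le Z(x)+Y\le(1+\epsilon)P.$$
We apply the left inequality to $F$. We apply the right inequality to $F'$, together with $(1+\epsilon)g'\le g-5\epsilon$. This gives
$$U_g(F)\le\sum_{y\in\mathcal Y}D_y\,\mathbb E(Y-g+y)^++D_++D_\infty\mu(1),$$
$$(1+\epsilon)U_{g'}(F')\ge\sum_{y\in\mathcal Y}D'_y\,\mathbb E(Y'-g+y+5\epsilon)^++D'_++D'_\infty\mu'(1).$$
Since $e^{-2\xi}(1-2\epsilon)/(1+\epsilon)\ge1-4\epsilon$, it suffices to choose, for each $t=g-y$, a tilt $z_y$ that ensures
$$\mathbb E(Y'-t+5\epsilon)^+\ge(1-2\epsilon)\,\mathbb E(Y-t)^+.\tag{4}$$
This is trivial if $Y\le t$ always, so assume that $Y$ can exceed $t$.

*Case 1: $\mu(1)\ge t-2\epsilon$.* Any tilt will do. Let $a=\mu(1)-t+2\epsilon\ge0$, so that $\mu(1)\le a+1$. By (3),
$$\mathbb E(Y-t)^+\le a+\epsilon\sqrt{\mu(1)}\le(1+\epsilon/2)a+\epsilon.$$
By Jensen's inequality, the left side of (4) is at least $(1-\epsilon)\mu(1)-t+5\epsilon\ge(1-\epsilon)a+2\epsilon$. This proves (4).

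*Case 2: $\mu(1)<t-2\epsilon$.* The largest tilt in $\mathcal Z$ is at least $n\omega/\epsilon$. Under it, each $X_k$ takes its largest value with probability at least $1-\epsilon$, so the tilted mean exceeds $t-\epsilon$. Let $z=z_y$ be the smallest tilt in $\mathcal Z$ with $\mu(z)\ge t-2\epsilon$.

As a function of $\theta=(\ln z)/h$, the tilted mean has derivative $\mathrm{Var}_z(Y)\le\epsilon\eta\,\mu(z)$. Consecutive tilts differ by at most 1 in $\theta$, so consecutive means differ by a factor of at most $e^{\epsilon\eta}$. It follows that $\mu(z)\le t-3\epsilon/2$. By closeness, $\mu'(z)\in[t-3\epsilon,t-\epsilon]$. By (3), both tilted variances are at most $\epsilon^2/4$.

Changing to the tilted law gives
$$\mathbb E(Y-t)^+\le M(z)z^{-t/h}\,\mathbb E_z|Y-\mu(z)|\le\tfrac12\epsilon\,M(z)z^{-t/h}.$$
By Chebyshev's inequality, $Y'\in[t-4\epsilon,t]$ with tilted probability at least $3/4$. Hence
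$$\mathbb E(Y'-t+5\epsilon)^+\ge\tfrac34\epsilon\,M'(z)z^{-t/h}.$$
Since $M'(z)\ge\frac23M(z)$, inequality (4) follows. $\square$

### 3.3. Approximating the Loss

Given a *reference option* $o_k$ in each class, let $\rho_i=v_i/v_{o_k}$ for $i\in N_k$, and let $v_o=\prod_kv_{o_k}$. Then $v(x)=v_o\prod_k\rho_{x_k}$. The *leader* of a product is a coordinate with the largest $\rho$, with ties broken arbitrarily. Let $A=4/\epsilon^2$. A product is *tame* if the values of $\rho$ at its other coordinates multiply to at most $A$.

**Lemma 3.** *Let $S$ be nonempty, and let $o_k$ be an option of $F(S)\cap N_k$ with the smallest offline weight. There is a list $C$ of at most $n$ tame products such that $F(C)=F(S)$, $v(C)\le v(S)$ and $L_g(C)\le L_g(S)+\epsilon v(S)$.*

*Proof.* Suppose $x$ is not tame. Sort its coordinates by decreasing $\rho$, and let $O$ and $E$ be the products of $\rho$ over the odd and even positions. Let $\rho^*$ be the value at the leader. Then $O\ge E\ge O/\rho^*$ and $EO/\rho^*>A$. Hence $O\ge E>2/\epsilon$.

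Replace $x$ by two products. One keeps the odd positions, the other keeps the even positions, and both use reference options elsewhere. Together they contain all options of $x$, and their total weight is at most $\epsilon v(x)$. Each has fewer coordinates with $\rho>1$, so repeated splitting ends with tame products.

The final replacements of $x$ have total weight at most $\epsilon v(x)$, and hence total loss at most $\epsilon v(x)$. After treating all of $S$, keep one product for each option of $F(S)$ and discard the rest. $\square$

**Types.** We will describe a tame product by a few coordinates, called *slots*, and by totals over the other coordinates, called *fillers*. Let $\bar r=\lceil\exp(A^2/\epsilon)\rceil$. For $1\le r\le\bar r$, define
$$\kappa=\frac{\epsilon}{Ar},\qquad \Gamma_r=\big(\{0\}\cup\{\kappa(1+\epsilon/A)^j:j=0,1,\dots\}\big)\cap[0,2A].$$
A *type* $\tau$ consists of:

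- a number of slots $r\le\bar r$, with its associated $\kappa$;
- slot bounds $\underline c_1,\dots,\underline c_r$ and $\bar u_2,\dots,\bar u_r$ in $\Gamma_r$, with the pairs $(\bar u_s,\underline c_s)$ for $s\ge2$ in sorted order;
- filler bounds $\bar u_0\in[0,A+1]$ and $\underline c_0\in[0,1]$, both multiples of $\epsilon$.

We have $|\Gamma_r|\le\mathrm{poly}(1/\epsilon)$, and a sorted sequence is determined by its multiplicities. The number of types is therefore constant. We omit $\tau$ from the notation for its components.

**Plans.** A *plan* specifies integers $m_\tau\ge0$ with $1\le\sum_\tau m_\tau\le n$, reference options, and a multiset of *entries* $(i,\tau,s)$. Here $i$ is an option and $s\in\{0,\dots,r\}$, where $s=0$ denotes a filler. We require three conditions.

- **(P1)** Every entry has $\rho_i\ge1$. If $s\ge1$, then $p_i\ge\underline c_s$. If $s\ge2$, then $\rho_i-1\le\bar u_s$. If $s=0$, then $\rho_i-1\le\kappa$.
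- **(P2)** Every class has exactly $m_\tau$ entries of type $\tau$.
- **(P3)** For each $s\ge1$, exactly $m_\tau$ entries over all classes have type $\tau$ and slot $s$.

The *option set* of a plan is the set of options in its entries. Its *loss signature* consists of $v_o$ and, for each type, the following sums over entries:
$$\Lambda_\tau=\sum_{(i,\tau,1)}\rho_i,\qquad\alpha_\tau=\sum_{(i,\tau,0)}(\rho_i-1),\qquad\beta_\tau=\sum_{(i,\tau,0)}\min\{p_i,\kappa\}.$$

**Turning a plan into products.** Fix a type with $m=m_\tau\ge1$. Form a bipartite multigraph between its slots and the classes, with one edge for each entry that is not a filler. Every slot has degree $m$, and every class has degree at most $m$.

By König's edge-colouring theorem, the edges of a bipartite multigraph with maximum degree $m$ can be partitioned into $m$ matchings in polynomial time (Schrijver 2003, Chapter 20). Each of these matchings meets every slot, so it specifies $r$ coordinates of one product. In each class, we assign the fillers to the products that still lack that class, using an independent uniformly random bijection. By (P2), the numbers agree.

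Doing this for all types gives a list $C'$ of at most $n$ products that uses every entry. Conditional on any partial assignment, the coordinates of each product remain independent. The conditional expectation of $L_{g'}(C')$ can therefore be computed exactly by dynamic programming over rounded revenues. Fixing one assignment at a time, we find in deterministic polynomial time a list whose loss is at most $\mathbb E\,L_{g'}(C')$. We call it the *realization* of the plan.

**Lemma 4.** *For every nonempty $S$ there is a plan with option set $F(S)$ and the following property. Every plan with the same counts $m_\tau$ and a $\xi$-close loss signature has a realization $C'$ with*
$$L_{g'}(C')\le L_g(S)+10\epsilon\,v(S).$$

*Proof.* Take the reference options and the list $C$ from Lemma 3.

*Step 1: assigning types.* Fix $x\in C$. Choose *credits* $c_k\in[0,p_{x_k}]$ that sum to $\min\{p(x),1\}$. For each coordinate other than the leader, let $u_k=\rho_{x_k}-1$, and call $u_k+c_k$ its *size*. Tameness gives $\sum u_k\le A-1$, so the sizes sum to at most $A$.

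Sort the sizes as $\sigma_1\ge\sigma_2\ge\cdots$, padding with zeros. Let $r$ be the first index with $\sigma_r\le\epsilon/(Ar)$. Then $r\le K$. Also $r\le\bar r$, since otherwise the sizes would sum to more than $(\epsilon/A)\ln\bar r\ge A$.

Make the leader slot 1, and make the $r-1$ largest other coordinates the remaining slots. Every filler then has size at most $\kappa$. For the slots, round $u_k$ up and $c_k$ down in $\Gamma_r$, and number slots $2,\dots,r$ in sorted order. Round the fillers' total $u$ up, and their total credit down, to multiples of $\epsilon$. This defines the type $\tau$ of $x$.

Let
$$G_\tau=e^{\bar u_0}\prod_{s\ge2}(1+\bar u_s),\qquad P_\tau=\sum_{s=0}^r\underline c_s,$$
and let $\rho^*(x)$ be the value of $\rho$ in slot 1. We claim that
$$v_o\,\rho^*(x)\,G_\tau\le e^{3\epsilon}v(x),\qquad P_\tau\ge\min\{p(x),1\}-2\epsilon.\tag{5}$$
Rounding a number $a$ in $\Gamma_r$ changes it by at most $\epsilon a/A+\kappa$. The slots therefore inflate the weight by a factor of at most $\exp(\epsilon+r\kappa)$. Each filler satisfies $u_k\le\ln(1+u_k)+\kappa u_k/2$, so the fillers inflate it by at most $\exp(\kappa A/2+\epsilon)$. The total credit falls by at most $\epsilon/A+r\kappa+\epsilon$. Since $r\kappa=\epsilon/A$, we obtain (5).

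Recording every coordinate of every product in $C$ as an entry gives a plan with option set $F(S)$. It satisfies $\alpha_\tau\le m_\tau\bar u_0$ and $\beta_\tau\ge m_\tau\underline c_0$.

*Step 2: realizing a close plan.* Use primes for the other plan, and fix a type with $m=m_\tau\ge1$. Closeness gives
$$\alpha'_\tau/m\le\bar u_0+\epsilon,\qquad\beta'_\tau/m\ge\underline c_0-\xi.$$
Let class $k$ have $f_k$ fillers of this type. Let $a_k$ and $b_k$ be their average values of $\rho_i-1$ and $\min\{p_i,\kappa\}$, taken as zero if $f_k=0$. Both averages lie in $[0,\kappa]$. Since $\sum_k(m-f_k)=rm$,
$$\sum_ka_k\le\frac{\alpha'_\tau}{m}+r\kappa\le\bar u_0+2\epsilon,\qquad\sum_kb_k\ge\frac{\beta'_\tau}{m}\ge\underline c_0-\xi.$$

Consider one random product $x'$ of this type. Its slots are fixed. Its fillers are independent, and each is uniform among the fillers of this type in its class. Therefore
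$$\mathbb E\,v(x')\le e^{2\epsilon}\,v'_o\,\rho^*(x')\,G_\tau.\tag{6}$$

Now reweight the law of $x'$ in proportion to $v(x')$, and write $\tilde{\mathbb E}$ for the new expectation. The fillers remain independent. Because their values of $\rho$ lie in $[1,1+\kappa]$, the mean of $\min\{p_i,\kappa\}$ in a filler class $k$ is at least $b_k/(1+\kappa)$. Only $r$ classes supply slots to $x'$. The means over its filler classes thus sum to at least
$$\underline c_0-\xi-r\kappa-\kappa\ge\underline c_0-\epsilon.$$

Scale these variables by a common factor in $[0,1]$ so that their sum $Q$ has mean exactly $(\underline c_0-\epsilon)^+\le1$. The variance of $Q$ is at most $\kappa\le\epsilon^2$, and $p(x')\ge\sum_{s\ge1}\underline c_s+Q$. Hence
$$\tilde{\mathbb E}(g'-p(x'))^+\le(g'+\epsilon-P_\tau)^++\epsilon\le(g-2\epsilon-P_\tau)^++\epsilon.\tag{7}$$

The expected loss of $x'$ is the product of the left sides of (6) and (7). Summing over all products, and then using closeness, (5) and Lemma 3, gives
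$$\begin{aligned}
\mathbb E\,L_{g'}(C')&\le e^{2\epsilon}\sum_\tau v'_o\Lambda'_\tau G_\tau\big[(g-2\epsilon-P_\tau)^++\epsilon\big]\\
&\le e^{5\epsilon+2\xi}\sum_{x\in C}v(x)\big[(g-p(x))^++\epsilon\big]\\
&\le e^{6\epsilon}\big[L_g(S)+2\epsilon v(S)\big].
\end{aligned}$$
The result follows from $e^{6\epsilon}\le1+7\epsilon$ and $L_g(S)\le v(S)$. $\square$

### 3.4. The Approximation Scheme

It remains to search over plans. We use the following form of the standard trimming argument.

**Lemma 5.** *Consider a rooted binary tree of polynomial size, with an explicit list of choices at each leaf. A selection of choices below a vertex has a label, from a set of polynomial size, and a nonnegative vector of constant dimension. Suppose that at each non-leaf vertex:*

*(i) the label is determined by the children's labels;*

*(ii) each coordinate of the vector is a polynomial in the children's vectors that is affine in each of the two, with nonnegative coefficients determined by the vertex and the children's labels.*

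*Suppose all data are rational and computable in polynomial time. For $\zeta\in(0,1)$ with $1/\zeta$ polynomial, we can list selections in polynomial time so that every selection has a listed one with the same root label and a $\zeta$-close root vector.*

*Proof.* Let the tree have $\nu$ vertices. Divide each coordinate axis into $\{0\}$ and the intervals between consecutive powers of $1+\zeta/\nu$. All coordinates have polynomial bit length, so only polynomially many cells can occur.

Working upward, combine the selections retained at the two children, and keep one result for each label and cell. By (ii), the closeness errors of the children add, and trimming adds at most $\zeta/\nu$. The error at the root is at most $\zeta$. $\square$

*Proof of Proposition 1.* Enumerate the counts $(m_\tau)$ and the tilts $(z_y)$. There are polynomially many possibilities. The *full signature* of a plan consists of its loss signature, the gain signature of its option set $F$, and the pair $(W(F),R(F))$.

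*Within a class.* Enumerate the reference option $o_k$, and apply Lemma 5 to the features tree of class $k$ with precision $\xi/(4K)$. A choice at leaf $i$ specifies the number of entries $(i,\tau,s)$, between 0 and $n$, for each pair $(\tau,s)$, subject to (P1). The label is the vector of entry counts by $(\tau,s)$. One extra label marks any count above $n$. The vector has the following coordinates.

1. The subtree's contributions to $W_k$ and $R_k$, using only the multipliers inside the subtree. At vertex $a$, we add the children's pairs and multiply by $\delta_a$ if the label is nonzero.
2. The class's versions of $D_y$, $D_\infty$ and $D_+$. These are sums over the displayed options.
3. The sums of $v_iz^{p_i/h}$ and of $v_ip_iz^{p_i/h}$ over the displayed small options, for $z=1$ and for each $z=z_y$. Here $p_i/h\le n$, so these numbers have polynomial length.
4. The class's contributions to $\Lambda_\tau$, $\alpha_\tau$ and $\beta_\tau$.

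We keep the listed selections that satisfy (P2). The class's factor in $M(z)$ and its term in $\mu(z)$ are ratios of sums in item 3. They equal 1 and 0 if no small option is displayed. Thus the class's contribution to the full signature is reproduced with closeness $\xi/(2K)$.

*Across classes.* Apply Lemma 5 with precision $\xi/2$ to a binary tree whose leaves are the classes, using the lists just computed as choices. The label counts the slot entries by $(\tau,s)$, again with an overflow label.

The pair $(W,R)$ combines by (2). The coordinates $v_o$ and $M(z)$ multiply, while $\mu(z)$, $\Lambda_\tau$, $\alpha_\tau$ and $\beta_\tau$ add. The coordinates $D_y$ and $D_\infty$ combine by truncated convolution. The rule for $D_+$ also has nonnegative coefficients. Indeed, $(Z_1+Z_2-g)^+$ equals $(Z_1-g)+(Z_2-g)+g$ when both terms are at least $g$. It equals $(Z_1-g)+Z_2$ when only $Z_1$ is at least $g$, and symmetrically for $Z_2$. When neither is, it is a nonnegative number determined by their values in $\mathcal Y$.

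We keep the selections that satisfy (P3) and output their realizations.

Given $S$, take the plan from Lemma 4 and the tilts that Lemma 2 provides for $F(S)$. Replacing each class by its listed representative changes the full signature by closeness at most $\xi/2$. The second stage adds at most $\xi/2$. Labels are preserved, so some output plan has the same counts and a $\xi$-close full signature. This gives (a). Lemma 2 gives (b), and Lemma 4 gives (c). $\square$

Assume that some revenue is positive, since otherwise the problem is trivial. Every positive offline revenue lies between
$$\gamma_{\min}=\frac{\min_{i:\pi_i>0}\pi_i\cdot\min_xv(x)}{v_0+\sum_xv(x)}\qquad\text{and}\qquad\gamma_{\max}=\max_x\pi(x).$$

> **Algorithm 1.**
> 1. Start the candidate list with the empty assortment.
> 2. For each $\gamma=\gamma_{\min}(1+\epsilon)^j\le\gamma_{\max}$ with $j=0,1,\dots$, and each $\eta$, compute the collection from Proposition 1.
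> 3. For each $C'$ in that collection, add the candidate $S'=C'\cup\{x\in B(F(C')):p(x)\ge g'\}$.
> 4. Evaluate all candidates and return the best one.

**Theorem 1.** *Consider the model of Section 2, with any number and size of classes. For every $\epsilon\in(0,1)$, a deterministic algorithm with runtime $|I|^{\exp(\mathrm{poly}(1/\epsilon))}$ lists assortments in compact form such that, for every assortment $S$, some listed $S'$ satisfies*
$$\Pi^{ON}(S')\ge(1-\epsilon)\Pi^{ON}(S)\qquad\text{and}\qquad\Pi^{PHY}(S')\ge(1-\epsilon)\Pi^{PHY}(S).$$
*In particular, the best listed assortment earns at least $(1-\epsilon)\max_S\Pi(S)$.*

*Proof.* We show that Algorithm 1 achieves the factor $1-27\epsilon$. Rescaling $\epsilon$ then gives the theorem.

The empty assortment is listed, so let $S$ be nonempty. For any guess, let $C'$ be the list that Proposition 1 provides for $S$, and let $S'$ be its candidate. Since $F(S')=F(C')=F'$, part (a) gives $\Pi^{ON}(S')\ge e^{-2\xi}\Pi^{ON}(S)$. This settles the case $\Pi^{PHY}(S)=0$.

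Otherwise, take the guess with $\gamma\le\Pi^{PHY}(S)\le(1+\epsilon)\gamma$ and with $\eta$ as in Lemma 1. Parts (b) and (c), together with $L_g(S)\le V$, give
$$\begin{aligned}
U_{g'}(F')-L_{g'}(C')&\ge(1-4\epsilon)\big[U_g(F(S))-L_g(S)\big]-14\epsilon V\\
&\ge(1-4\epsilon)(gv_0+17\epsilon V)-14\epsilon V\\
&\ge g'v_0+\epsilon V.
\end{aligned}\tag{8}$$
By the definition of $S'$, the left side is at most $\sum_{x\in S'}v(x)(p(x)-g')$. Since $\pi(x)\ge\gamma p(x)$, rearranging yields
$$\Pi^{PHY}(S')\ge g'\gamma\ge(1-27\epsilon)\Pi^{PHY}(S).$$
There are polynomially many guesses, and each candidate can be evaluated as described in Section 2. $\square$

## 4. Limits on Approximation

The first part of the next theorem shows that the dependence on $1/\epsilon$ in Theorem 1 cannot be made polynomial. It holds even when offline customers have the same preferences as fully informed online customers. The second part shows that the absence of a size limit matters. Its proof uses the freedom to choose the offline weights separately.

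**Theorem 2.** *Suppose P ≠ NP. The following hold with three flat classes and $q=1/2$.*

*(a) There is no FPTAS, even if $v_0=w_0$ and $v_i=w_i\delta_i$ for every option $i$.*

*(b) If the input includes a limit on $|S|$, no polynomial-time algorithm guarantees a constant fraction greater than $5/6$ of the optimum.*

The next result shows that optimizing only over Cartesian products cannot give any constant guarantee.

**Proposition 2.** *For every integer $m\ge2$, there is an instance with $K=3m^m$ flat classes of two options each in which*
$$\max_F\Pi(B(F))\le\frac6m\max_S\Pi(S).$$

## 5. Extensions

Different brands or categories often have different feature classes. To capture this, consider a master features tree whose leaves are *families*. Each family has its own classes and options, as in Section 2. A product consists of a family and one option from each of that family's classes.

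A master vertex is displayed if the store carries a product of a family below it. Its multiplier then applies to the online weights of all products below it. Customers choose across all families by MNL, and $n$ now counts the options of all families.

**Theorem 3.** *Theorem 1 holds in the model with families, with one compact form per family.*

*Proof.* The range of $\gamma$ is defined as before, and Lemma 1 holds with the gain summed over families. For each guess, apply Proposition 1 to each family, and add the empty list to its collection.

Next apply Lemma 5 to the master tree with precision $\xi$. The label records whether the vertex is displayed, and the vector is $(W,R,U_{g'},L_{g'})$. At a leaf, these values are computed exactly, as in Section 2. At other vertices, they add. At each displayed vertex, the first two coordinates are also multiplied by its multiplier. Each listed selection gives a candidate by applying (1) in every family with $t=g'$.

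Given $S$, choose for each family the list that Proposition 1 provides for its part of $S$, or the empty list if that part is empty. Parts (b) and (c) add over families. When $\Pi^{PHY}(S)>0$, the total gain $U$ and total loss $L$ therefore satisfy (8) at the correct guess, and $L\le2V$. The listed representative of this selection has gain minus loss at least
$$(1-\xi)(U-L)-3\xi L\ge g'v_0+\epsilon V-8\xi V\ge g'v_0.$$
Its pair $(W,R)$ is $2\xi$-close to that of $S$. The rest of the proof of Theorem 1 applies unchanged. $\square$

## 6. Conclusion

With additive revenues and utilities and no limit on the assortment size, the two-channel problem over a configurable catalog has a PTAS. It has no FPTAS unless P = NP. A near-optimal store carries the high-revenue combinations of its displayed options, plus a short list of products that ensures each of these options appears.

Three questions remain open. The first is whether the exponent of the runtime can be made independent of $\epsilon$. The second is the best guarantee under a size limit. The third is whether a PTAS exists when families and classes can be nested to any depth.

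## Appendix A: Proofs Omitted from Section 4

*Proof of Theorem 2.* We reduce from Numerical Three-Dimensional Matching, which is strongly NP-complete (Garey and Johnson 1979). Its input is a target $b\ge1$ and three groups of $m$ integers $a_i\in[0,b]$, with total $mb$. It asks for a partition into $m$ triples, each with one integer from every group and with sum $b$. We may assume that $b$ is bounded by a polynomial in $m$.

Create one class per group. It has a *basic* option with revenue 0 for each integer, and one *premium* option with revenue 1 and multiplier 1. Call an assortment *complete* if it displays every basic option. All complete assortments have the same online revenue, which we denote by $\Pi_c$. If $w^*$ is the online weight of each premium option, then
$$\Pi^{ON}=\frac{W}{w_0+W}\sum_{k=1}^3\frac{w^*}{W_k}.\tag{9}$$
In a yes-instance, let $S^\circ$ consist of the $m$ matching triples and the all-premium product. This assortment is complete and has $m+1$ products.

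(a) Let $z=1+1/(4mb)$, $H=100(m+1)$ and $v_0=w_0=1$. Premium options have $v_i=w_i=H$. Basic options have $v_i=z^{a_i}$, $w_i=10H$ and $\delta_i=v_i/w_i$. Note that $z^b\le1+1/(2m)$. By (9), $\Pi_c\ge2.9$, while every incomplete assortment earns at most $2.1$ online.

Let $\Delta=(z-1)^2$, so that $mz^b+\Delta\le m+1$. Define
$$t_1=\frac{3H^3}{1+H^3+mz^b},\qquad t_0=\frac{3H^3}{1+H^3+mz^b+\Delta}.$$
Both lie in $[2.9,3]$. In a yes-instance, $\Pi^{PHY}(S^\circ)=t_1$.

We claim that in a no-instance, every complete $S$ has $\Pi^{PHY}(S)\le t_0$. This is equivalent to $\sum_{x\in S}v(x)(\pi(x)-t_0)\le t_0$. The all-premium product contributes at most $(3-t_0)H^3=t_0(1+mz^b+\Delta)$. Every other product contributes a negative amount. It thus suffices to find other products that contribute at most $-t_0(mz^b+\Delta)$ in total.

A product that mixes basic and premium options contributes at most $-H/2$, which is enough. If there is no such product, the all-basic products of $S$ contain every basic option. If there are at least $m+1$ of them, their weight is at least $m+1$, which is also enough.

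Otherwise they form a partition into $m$ triples. Their sums $b+d_j$ satisfy $\sum_jd_j=0$, and some $d_j\le-1$. The convex function $\varphi(d)=z^d-1-d(z-1)$ vanishes at 0 and 1. It is therefore nonnegative on the integers, and it is at least $\varphi(-1)=\Delta/z$ for $d\le-1$. The total weight of the triples is
$$z^b\Big(m+\sum_j\varphi(d_j)\Big)\ge mz^b+\Delta,$$
which proves the claim.

An incomplete assortment earns at most $(2.1+3)/2<(\Pi_c+t_0)/2$. Hence the optimum is at least $(\Pi_c+t_1)/2$ in a yes-instance and at most $(\Pi_c+t_0)/2$ in a no-instance. The relative gap is inverse polynomial in $m$, so an FPTAS would distinguish the two cases.

(b) Fix $\lambda\in(0,1)$, let $J=\lceil3(m+1)/\lambda\rceil$, and impose $|S|\le m+1$. Online, let $w_0=1/J$ and $w^*=1$, and give each basic option $w_i=J$ and $\delta_i=J^{-2}$. By (9), $\Pi_c\ge3-\lambda$, while every incomplete assortment earns at most $2+\lambda$ online. Offline, let $v_0=1$. Give basic options weight $J^{6a_i}$ and premium options weight $J^{2b+1}$.

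In a yes-instance,
$$\Pi^{PHY}(S^\circ)=\frac{3J^{6b+3}}{1+J^{6b+3}+mJ^{6b}}\ge3-\lambda,$$
so the optimum is at least $3-\lambda$.

In a no-instance, consider a feasible complete $S$. If it omits the all-premium product, it earns at most 2 offline. If it includes that product, its other products must partition the basic options into $m$ triples. One triple has sum at least $b+1$, so it has weight at least $J^{6b+6}$ and revenue 0. The offline revenue is then at most $3/J^3\le2$.

Thus every feasible assortment, complete or not, earns at most $(5+\lambda)/2$. The ratio $(5+\lambda)/(6-2\lambda)$ tends to $5/6$ as $\lambda\to0$. $\square$

*Proof of Proposition 2.* Each class has an option with revenue 0 and weight 1, and an option with revenue 1 and weight $1/K$. Use the same weights in both channels, and set all multipliers to 1. Let $v_0=w_0=m^{-m}$ and $q=1/2$. The online revenue is always at most $K\cdot\frac{1/K}{1+1/K}<1$.

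The products with exactly $m$ options of revenue 1 have total weight $\binom KmK^{-m}\ge v_0$. Offering them earns at least $m/2$ offline, so the optimum is at least $m/4$.

Now consider a nonempty $B(F)$ in which exactly $j$ classes offer only the option of revenue 1. Its total weight is at most $eK^{-j}$, and its weighted average revenue is at most $j+1$. Since $K=3m^m$, its offline revenue is at most $(j+1)\min\{1,K^{1-j}\}\le2$. Hence $\Pi(B(F))\le3/2$ for every $F$, and the result follows. $\square$
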